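# How far below independence does a copula model remain a model for the ranks?

Claude

*Autonomous unpublished manuscript*

**Key words:** signed copula; rank likelihood; Gumbel copula; Joe copula; boundary parameter; association.

**Abstract.** The formulas of Gumbel and Joe define copulas for $\theta\ge1$, with independence at $\theta=1$, and only signed measures for $0<\theta<1$. We ask when these signed measures still induce a true probability law on the ranks of $n$ observations. For the Gumbel family the threshold is
$$\theta=1-\frac1n+\frac{\log n-\Lambda_G}{n^2}+o(n^{-2}),$$
where $\Lambda_G\approx1.238$ is an explicit integral. We obtain such an expansion for a class of Archimedean families, and we describe the rank configurations whose mass first turns negative. Negative mass becomes appreciable only much later: at $\theta=1-h/\sqrt n$, the total variation of the rank law tends to $e^{h^2}$.

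## 1 Introduction and motivations

In many copula families, independence is an endpoint of the parameter range. Two standard examples (see Joe, 1997) have the Archimedean form
$$C(u,v)=\psi\big(\psi^{-1}(u)+\psi^{-1}(v)\big),\qquad (u,v)\in I:=(0,1)^2. \tag{1.1}$$
The Gumbel family corresponds to
$$\psi(w)=\exp(-w^{1/\theta}), \tag{1.2}$$
and the Joe family to
$$\psi(w)=1-(1-e^{-w})^{1/\theta}. \tag{1.3}$$
Both are copulas exactly when $\theta\ge1$.

To test independence with standard limit laws, Bouzebda and Keziou (2008) proposed to continue such families past the endpoint. An earlier use of enlarged parameter spaces is due to Feng and McCulloch (1992). The continued densities take negative values, so Bouzebda and Keziou replace the likelihood by a $\chi^2$-divergence and give the new parameter values no probabilistic meaning.

Their procedure, however, sees only the ranks of the data. Each of the $n!$ rank configurations averages the density over a large set, and all these averages can be positive although the density is not. This suggests the following question.

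> *For which values of the enlarged parameter do the ranks of $n$ observations have a true probability law, and how large is the failure for the other values?*

For fixed $n$, continuity gives some neighborhood of $\theta=1$. The problem is to find its size, which requires the signs of $n!$ integrals at once.

Earlier work is of three kinds. First, the law of the ranks under a true copula is well studied. It is the rank likelihood of Hoeffding (1951), Hoff *et al.* (2014) and Guillotte *et al.* (2018), and the vector of pattern densities of Hoppen *et al.* (2013). Second, positivity of (1.1) itself is characterized in McNeil and Nešlehová (2009), and signed measures with uniform margins occur in the theory of quasi-copulas; see Stopar (2024). Third, signed *mixtures* of probability laws occur in finite exchangeability (Kerns and Székely, 2006), whereas here the sampled law itself is signed.

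We know of no earlier treatment of the question above. The closest available information is a necessary condition. The probability that one observation is the largest in both coordinates is known for extreme-value copulas (Ghoudi *et al.*, 1998; Dombry *et al.*, 2018). Its continuation for (1.2) equals $1-(n-1)/(n\theta)$, which forces $\theta\ge1-1/n$. We prove that this single condition gives the correct threshold to first order, but not to second order.

Section 2 treats arbitrary signed copulas. Section 3 contains the two main theorems, and Section 4 applies them to (1.2) and (1.3). All proofs are collected in the Appendix.

## 2 The rank law of a signed copula

**Definition 2.1.** A *signed copula* $C$ is a signed measure on $I$ with an integrable density $c$ and uniform margins. Its total variation is $\|C\|:=\int_I|c|$.

Given $n$ points of $I$, number them by decreasing first coordinate. Let $r_i$ be the rank of the second coordinate of the $i$th point, also counted from the largest. We call the permutation $r=(r_1,\dots,r_n)$ the *pattern* of the points. The *rank law* of $C$ and its total variation are
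$$P_n(r):=C^{\otimes n}\{\text{the pattern is }r\},\qquad \|P_n\|:=\sum_r|P_n(r)|.$$
Since $\sum_rP_n(r)=1$, the rank law is a probability if and only if $\|P_n\|=1$.

**Theorem 2.1.** *Let $C$ be a signed copula.*

(a) *The sequence $\|P_n\|$ is nondecreasing, $\|P_n\|\le\|C\|^n$, and $\|P_n\|^{1/n}\to\|C\|$. In particular, all the $P_n$ are probabilities only if $C$ is a copula.*

(b) *Suppose that $c\in\mathcal C^2([0,1]^2)$, with first and second partial derivatives bounded by $K_1$. If $P_n$ is a probability, then $c\ge-5K_1/n$.*

Thus a fixed signed copula always fails for large $n$. For a smooth family such as $c=1+\theta(1-2u)(1-2v)$, the parameter range can be extended by at most $O(1/n)$. These are necessary conditions. Sufficient conditions are harder, and we turn to them next.

## 3 Two thresholds below independence

Let $\psi$ be a decreasing bijection from $[0,\infty)$ onto $(0,1]$. Assume that it is of class $\mathcal C^2$ on $(0,\infty)$, with $\psi'<0$ and $\int_0^\infty w|\psi''(w)|\,dw<\infty$. Then (1.1) is the distribution function of a signed copula. In the coordinates $s=\psi^{-1}(u)$, $t=\psi^{-1}(v)$, its density is $\psi''(s+t)$.

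We consider families $\psi_b$, indexed by the small number $b>0$ at which $\psi_b''$ changes sign, and write $P_{n,b}$ for the rank law. We use the following conditions.

**(C.1)** $\psi_b''(w)=(1-b/w)\exp\{g_b(w)-w\}$, where $g_b\in\mathcal C^1(0,\infty)$ and $g_b(b)\to0$ as $b\to0$.

**(C.2)** There is a constant $K_0$ such that, for all $w>0$ and all small $b$,
$$-K_0b\,(w+1/w)\le g_b'(w)\le K_0b\,(1+1/w).$$

**(C.3)** As $b\to0$, locally uniformly on $(0,\infty)$,
$$g_b'(bx)\to\zeta(x),\qquad b^{-1}g_b'(w)+w^{-2}\to\sigma(w),$$
and $\sigma$ is strictly convex.

Set
$$\beta:=\int_0^\infty\zeta(x)\,xe^{-x}dx,\qquad J:=\int_0^1\sigma\big(-\log\{u(1-u)\}\big)\,du,\qquad\Lambda:=\beta+J,$$
and let $r^*:=(1,n,n-1,\dots,2)$.

**Theorem 3.1.** *Assume* (C.1)–(C.3), *and let $\delta>0$.*

(a) *For all large $n$, we have $P_{n,b}(r)>0$ for every $r$ whenever $0<b\le n^{-1}+(\Lambda-\delta)n^{-2}$.*

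(b) *For all large $n$, we have $P_{n,b}(r^*)<0$ whenever $n^{-1}+(\Lambda+\delta)n^{-2}\le b\le2n^{-1}$.*

(c) *Suppose that, along a sequence $n\to\infty$, we have $b=n^{-1}+\Lambda n^{-2}+o(n^{-2})$ and $P_{n,b}(r)\le0$, where $r$ depends on $n$. Then $r_1=1$ eventually, and $n^{-2}\sum_i|i+r_i-n|\to0$.*

In the first patterns to fail, one observation is therefore the largest in both coordinates, and the others are asymptotically in perfect disagreement. The next theorem shows that the total negative mass remains negligible far beyond this threshold.

**Theorem 3.2.** *Assume* (C.1)–(C.2). *If $b\to0$ and $\sqrt n\,b\to h\in[0,\infty]$, then $\|P_{n,b}\|\to e^{h^2}$.*

**Remark 3.1.** The rank law differs from the probability $|P_{n,b}|/\|P_{n,b}\|$ by at most $2(\|P_{n,b}\|-1)$ in total variation, and from every probability by at least $\|P_{n,b}\|-1$. Hence, as $b\to0$, it is asymptotically a probability law if and only if $b=o(n^{-1/2})$.

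## 4 Results for the Gumbel and Joe families

Let $\gamma$ be Euler's constant, put $w(u):=-\log\{u(1-u)\}$, and set
$$\Lambda_G:=1-\gamma+\int_0^1\Big\{\frac2{w(u)}+\frac1{w(u)^2}-\log w(u)\Big\}du\approx1.238 .$$
Define
$$\theta_n:=\begin{cases}1-\dfrac1n+\dfrac{\log n-\Lambda_G}{n^2}&\text{for the Gumbel family},\\[3mm]1-\dfrac1n-\Big(\dfrac16+\dfrac{4\pi}{9\sqrt3}\Big)\dfrac1{n^2}&\text{for the Joe family}.\end{cases}$$

**Theorem 4.1.** *Consider either family, with $\theta\in(0,\infty)$.*

(a) *Let $\delta>0$. For all large $n$, every pattern has positive mass if $\theta\ge\theta_n+\delta n^{-2}$, and some pattern has negative mass if $0<\theta\le\theta_n-\delta n^{-2}$.*

(b) *If $\theta\to1$ from below and $\sqrt n(1-\theta)\to h\in[0,\infty]$, then $\|P_n\|\to e^{h^2}$.*

**Remark 4.1.** Tawn (1988) showed that the statistical scale of the Gumbel model at independence is $(n\log n)^{-1/2}$. This lies strictly between our two thresholds. At $\theta=1-h(n\log n)^{-1/2}$ with $h>0$, the rank law is not a probability for any large $n$, but its negative mass tends to zero.

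**Remark 4.2.** Bouzebda and Keziou (2008) define their enlarged space by the condition $\int_I|1/c_\theta-1|<\infty$. For (1.2) and (1.3) this condition in fact excludes every $\theta<1$, because the smooth function $c_\theta$ then vanishes along the curve $s+t=b$. We require only that $c_\theta$ be integrable. Our results neither use nor imply their limit theorems.

## 5 Conclusion

For the ranks of a sample of size $n$, the Gumbel and Joe models extend below independence as true probability models over a distance asymptotic to $1/n$. They extend as approximate probability models over any distance $o(n^{-1/2})$, and no further. Our results are asymptotic and bivariate. We have not proved that the exact positivity set is an interval for each fixed $n$.

## 6 Appendix

Throughout, $K$ denotes a constant that may change from line to line, and $G_k$ denotes a gamma variable with shape $k$ and scale $1$. Let $E_k,E_k'$ be independent standard exponential variables, with partial sums $\Gamma_i,\Gamma_j'$. For $e=(i,j)\in\{1,2,\dots\}^2$, put $|e|:=i+j$ and $Y_e:=\Gamma_i+\Gamma'_j$. A *matching* is a finite set of such pairs with distinct first coordinates and distinct second coordinates.

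We use Harris's inequality: two coordinatewise nondecreasing functions of independent real variables have nonnegative covariance (Harris, 1960; Esary *et al.*, 1967). The first lemma is the source of positivity.

**Lemma 6.1.** *There is an absolute constant $\eta>0$ with the following property. Let $M$ be a matching and $0\le\kappa\le1$. Put $f_e:=1-\kappa/Y_e$ and $D:=\exp(-\kappa\sum_{e\in M}1/|e|)$.*

(a) *If $(1,1)\notin M$, then $\mathbf E\prod_{e\in M}f_e\ge\eta D$.*

(b) *If $e_0\notin M$ and $M\cup\{e_0\}$ is a matching in $\{2,3,\dots\}^2$, then $\mathbf E\big[Y_{e_0}^{-2}\prod_{e\in M}f_e\big]\ge\eta|e_0|^{-2}D$.*

**Proof.** In case (a), let $Q$ be the original probability. In case (b), write $e_0=(i_0,j_0)$ and $k_0=|e_0|$, and let $Q$ have density proportional to $Y_{e_0}^{-2}$. Note that $\mathbf EY_{e_0}^{-2}\ge k_0^{-2}$.

Under this change of measure $Y_{e_0}$ has the law of $G_{k_0-2}$, and the proportions of its $k_0$ summands are unaffected. So $Q$ is realized by multiplying these summands by one independent variable $B\sim\mathrm{Beta}(k_0-2,2)$. In both cases, the $f_e$ are nondecreasing functions of independent variables.

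Write $f_e=f_e^+-f_e^-$ and $f_T^\pm=\prod_{e\in T}f_e^\pm$. For $T\subset M$, Harris's inequality gives
$$\mathbf E_Q[f_T^-f_{M\setminus T}^+]\le \mathbf E_Qf_T^-\;\mathbf E_Qf^+_{M\setminus T}\le\frac{\mathbf E_Qf_T^-}{\prod_{e\in T}\mathbf E_Qf_e^+}\,\mathbf E_Qf_M^+ .$$
Expand the product of the $f_e$ and discard the nonempty sets $T$ of even size. This yields
$$\mathbf E_Q\prod_{e\in M}f_e\ge\Big(1-\sum_{q\text{ odd}}\epsilon_q\Big)\mathbf E_Qf_M^+,\qquad \epsilon_q:=\sum_{|T|=q}\frac{\mathbf E_Qf_T^-}{\prod_{e\in T}\mathbf E_Qf_e^+}. \tag{6.1}$$

*The term $q=1$.* If $Y_e$ is stochastically larger than $G_l$ with $l\ge3$, then
$$\mathbf E_Qf_e^+\ge1-\frac\kappa{l-1},\qquad \mathbf E_Qf_e^-\le\int_0^1\frac{(1-x)x^{l-2}}{(l-1)!}dx=\frac1{(l-1)\,l!}. \tag{6.2}$$
In case (a) we take $l=|e|$.

In case (b), let $m\in[4,k_0]$ be the number of summands shared by $Y_e$ and $Y_{e_0}$. Then $Y_e$ has the law of $BG_m+G_{|e|-m}$, with independent variables. Since $B$ dominates $\mathrm{Beta}(m-2,2)$ stochastically, $Y_e$ dominates $G_{|e|-2}$. So we take $l=|e|-2$, unless $e=(2,2)$.

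In either case at most $l-1$ pairs have a given value of $l$. Apart from the exception just noted,
$$\epsilon_1\le\sum_{l\ge3}\frac{l-1}{(l-2)\,l!}=\frac13+\frac1{16}+\frac1{90}+\frac1{576}+\dots<0.41 .$$
Suppose that $e=(2,2)\in M$ in case (b). Then $i_0,j_0\ge3$ and $Y_e$ has the law of $BG_4$. Hence $\mathbf E_QY_e^{-1}\le5/9$ and $\mathbf E_QY_e^{-2}\le5/9$. As $f_e^-\le1/(4Y_e^2)$, this pair contributes at most $(5/36)/(4/9)<1/3$. It also excludes both pairs with $l=3$. So $\epsilon_1<0.41$ in all cases, and always $\mathbf E_Qf_e^+\ge4/9$.

*The terms $q\ge3$.* Let $\varphi(x):=(1-x)_+/\sqrt{2x}$ and $\Phi:=\int_0^1\varphi$, so that $\Phi^2=8/9$. We have $f^-_{(i,j)}\le\varphi(\Gamma_i)\varphi(\Gamma'_j)$. Therefore
$$\epsilon_q\le(9/4)^q\,\mathbf E_Q[U_qU_q'],$$
where $U_q$ is the sum of $\prod_{i\in A}\varphi(\Gamma_i)$ over the $q$-subsets $A$ of first coordinates of $M$, and $U_q'$ is its analogue for second coordinates. In case (a), the factorial moment formula for a Poisson process gives $\mathbf EU_q\le\Phi^q/q!$, and likewise for $U_q'$. Hence $\epsilon_q\le2^q/q!^2$.

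In case (b), condition on $B$. The two sequences are then independent. The $\Gamma_i$ are the jump times of a pure birth process whose first $i_0$ jumps have rate $1/B$ and whose later jumps have rate $1$. The joint density of $(\Gamma_i)_{i\in A}$ at $x_1<\dots<x_q$ is a product of $q$ jump rates and $q$ transition probabilities.

Since $A$ avoids $1$ and $i_0$, the product of the rates is at most $B^{-\min(q,i_0-2)}$. Summed over $A$, the products of the transition probabilities give at most $Q(\Gamma_1<x_1\mid B)$. Thus
$$\mathbf E_Q[U_q\mid B]\le B^{-\min(q,i_0-2)}\int_{x_1<\dots<x_q}\min(1,x_1/B)\prod_{l=1}^q\varphi(x_l)\,dx .$$
The same bound holds for $U'_q$ with $j_0$ in place of $i_0$. We replace the minimum by $x_1/B$ for $U_q$, and by $1$ for $U_q'$. Since
$$\Phi^{-1}\int_x^1\varphi=(1-\sqrt x)^2(1+\sqrt x/2)\le(1-\sqrt x)^{3/2},$$
we obtain
$$\mathbf E_Q[U_qU_q']\le\frac{\Phi^{2q}}{q!^2}\,\mathbf EB^{-z}\int_0^1(1-\sqrt x)^{3q/2}dx=\frac{\Phi^{2q}}{q!^2}\,\frac{8\,\mathbf EB^{-z}}{(3q+2)(3q+4)}$$
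for an integer $z\le\min(2q+1,k_0-3)$. Moreover,
$$\mathbf EB^{-z}=\frac{(k_0-1)(k_0-2)}{(k_0-1-z)(k_0-2-z)}\le\frac{(z+1)(z+2)}2\le(q+1)(2q+3).$$
It follows that $\epsilon_q\le2.1\cdot2^q/q!^2$ for $q\ge3$. The sum over odd $q\ge3$ is less than $2.1\times0.225<0.48$.

The bracket in (6.1) is therefore larger than $0.1$. Finally, $\mathbf E_Qf_M^+\ge\prod_e\mathbf E_Qf_e^+$ by Harris's inequality. By (6.2) and the bound $4/9$, we have $\log\mathbf E_Qf_e^+\ge-\kappa/|e|-K|e|^{-2}$. Since $\sum_{e\in M}|e|^{-2}\le\sum_ii^{-2}$, the lemma follows. ∎

We now express the rank law in similar terms. Assume (C.1)–(C.2), write $g=g_b$, and suppose that $\kappa:=nb\le2$. Put
$$d_k:=\frac n{n-k+1},\qquad\Gamma_{n,i}:=\sum_{k\le i}d_kE_k,\qquad\Gamma'_{n,j}:=\sum_{k\le j}d_kE'_k .$$
By Rényi (1953), $\Gamma_{n,i}/n$ and $\Gamma'_{n,j}/n$ may be regarded as the order statistics of two independent standard exponential samples $(S_k)_{k\le n}$ and $(S_k')_{k\le n}$. For a pattern $r$, set
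$$k_i:=i+r_i,\quad X_i:=\Gamma_{n,i}+\Gamma'_{n,r_i},\quad m_i:=\mathbf EX_i,\quad W_i:=X_i/n,\quad w_i:=m_i/n,$$
$$H:=\exp\sum_{i=1}^n\{g(W_i)-g(w_i)\},\qquad\xi_i:=\Big(1-\frac\kappa{X_i}\Big)e^{\kappa/m_i},\qquad\xi_A:=\prod_{i\in A}\xi_i .$$
For independent samples, the pattern is uniform and independent of the order statistics. As in Hoeffding (1951), this gives
$$n!\,P_{n,b}(r)=\mathbf E\prod_{i=1}^ne^{W_i}\psi_b''(W_i)=(\text{a positive number})\times\mathbf E[H\xi_{\{1,\dots,n\}}]. \tag{6.3}$$
We will use the elementary facts
$$X_i\ge Y_{(i,r_i)},\qquad m_i\ge k_i,\qquad m_i\le2k_i\ \text{ if }k_i\le n/2,\qquad\sum_iw_i^2\le8n. \tag{6.4}$$
Also, $X_i/m_i$ is a convex combination of standard exponentials. By Jensen's inequality, its moments of order $-1/2$ and of any fixed positive order are uniformly bounded. Let $\rho(w):=w^2+w^{-2}$.

**Lemma 6.2.** *The following hold uniformly in $r$ and in $\kappa\le2$.*

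(a) *As $L\to\infty$, uniformly in $n$, $X_i/m_i\to1$ in probability for $k_i>L$, and $\xi_A\to1$ in probability for $A\subset\{i:k_i>L\}$.*

(b) *As $n\to\infty$, $H\to1$ in $L^p$ for every $p<\infty$.*

(c) *For $1\le p<2$ and disjoint sets $A,A'$, we have $\|\xi_A\prod_{i\in A'}X_i^{-1}\|_p\le K_p$.*

(d) *There is $p>1$ such that, if $r_1=1$, $i\ge2$ and $1,i\notin A$, then*
$$\|X_i^{-2}\xi_A\|_p\le Kk_i^{-2},\qquad\|\rho(W_i)\xi_A\|_p\le K\rho(w_i).$$

**Proof.** (a) Let $j=\max(i,r_i)>L/2$. Then $\operatorname{Var}X_i\le\min(d_jm_i,4n^2)$. If $d_j\le\sqrt j$, then $\operatorname{Var}(X_i/m_i)\le j^{-1/2}$. Otherwise $m_i\ge n\log d_j\ge\frac n2\log j$, and $\operatorname{Var}(X_i/m_i)\le16/\log^2j$. This proves the first claim.

Next, (6.4) gives $\sum_{k_i>L}\mathbf EX_i^{-2}\le K/L$. Since $\operatorname{Var}\Gamma_{n,i}\le2id_i$, the Cauchy–Schwarz inequality gives
$$\sum_{k_i>L}\mathbf E\Big|\frac1{X_i}-\frac1{m_i}\Big|\le K\sum_{k_i>L}\frac{(\operatorname{Var}X_i)^{1/2}}{k_i^2}\le K\sum_{i=1}^n\frac{\sqrt{id_i}}{(i\vee L)^2}\le\frac K{\sqrt L}.$$
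For the last step, split the sum at $n/2$. With probability tending to one, $X_i\ge4$ for all $i\in A$. On that event,
$$|\log\xi_A|\le2\sum_A|X_i^{-1}-m_i^{-1}|+4\sum_AX_i^{-2},$$
which proves the second claim.

(b) By (C.2),
$$|\log H|\le\frac Kn\sum_i\Big\{\Big|\log\frac{X_i}{m_i}\Big|+w_i^2\Big|\frac{X_i^2}{m_i^2}-1\Big|\Big\}.$$
At most $L$ indices have $k_i\le L$, and they satisfy $w_i\le1$ for large $n$. By (a), (6.4) and the moment bounds on $X_i/m_i$, the right side tends to zero in mean.

Condition (C.2) also gives $g(W)-g(w)\le Kn^{-1}(W+w^2+|\log(W/w)|)$. Now $|\log W_i|\le W_i+|\log(\Gamma_{n,i}/n)|$ and $|\log w_i|\le w_i+\log(n/i)$. Hence
$$\log H\le K+\frac Kn\sum_{k=1}^n\big(S_k+S_k'+|\log S_k|\big).$$
Every moment of $H$ is therefore bounded for large $n$, and (b) follows.

(c) Let $\omega(x):=1+15x^{-1}\mathbf 1_{\{x<2\}}$. Then $X_i^{-1}\le\omega(X_i)$, $|\xi_i|\le e\,\omega(X_i)$, and
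$$|\xi_i|\le\omega(X_i)\exp\{\kappa(X_i-m_i)/m_i^2\}.$$
For $X_i\ge\kappa$, the last inequality follows from the convexity of $1/x$. For $X_i<\kappa$, it follows from $m_i\ge2$ and $2e^2<15$. The product in (c) is thus at most $e^L\Omega e^{\kappa V}$ in absolute value, where
$$\Omega:=\prod_{i=1}^n\omega(X_i),\qquad V:=\sum_{i\in A,\,k_i>L}\frac{X_i-m_i}{m_i^2}.$$
Since $\omega\ge1$ is nonincreasing, $\Omega\le\prod_{j\ge1}\{\omega(\Gamma_j)\omega(\Gamma_j')\}^{1/2}$. The product formula for Poisson processes gives
$$\mathbf E\Omega^p\le\exp\Big\{2\int_0^2(\omega^{p/2}-1)\Big\}<\infty\qquad(p<2).$$
The variable $V$ is a linear combination of the $E_k-1$ and $E_k'-1$. The coefficients of index $k$ lie between $0$ and
$$d_k\sum_{i=k}^n(i\vee L)^{-2}\le K/(k\vee L).$$
As $\mathbf Ee^{x(E_1-1)}\le e^{x^2}$ for $0\le x\le1/2$, any given moment of $e^{\kappa V}$ is uniformly bounded once $L$ is fixed large enough. Hölder's inequality proves (c).

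(d) Here $k_i\ge4$. If $k_i=4$, use $X_i^{-2}\le X_1^{-1}X_i^{-1}$ and (c). If $k_i\ge5$, combine $\|X_i^{-2}\|_{9/4}\le Kk_i^{-2}$ with $\|\xi_A\|_{19/10}\le K$, noting that $4/9+10/19<1$. The second bound follows from the first, from $n^2k_i^{-2}\le K\rho(w_i)$ (see (6.4)), and from the moment bounds on $X_i/m_i$. ∎

**Lemma 6.3.** *Let $n\to\infty$ and $\kappa\to\kappa_0\le1$, with $r$ and $A$ depending on $n$.*

(a) *If $k_i\ge3$ for all $i\in A$, then $\liminf\mathbf E[H\xi_A]\ge\eta$.*

(b) *If $r_1=1$, the pair $(i,r_i)$ is fixed with $i\ge2$, and $1,i\notin A$, then $\liminf\mathbf E[HX_i^{-2}\xi_A]\ge\eta k_i^{-2}$.*

**Proof.** Let $A_L:=\{j\in A:k_j\le L\}$. By Lemma 6.2, all the variables involved are uniformly integrable. Replacing $H\xi_A$ by $\xi_{A_L}$ therefore changes either expectation by an amount whose upper limit in absolute value tends to zero as $L\to\infty$.

For fixed $L$, pass to a subsequence on which the matching $\{(j,r_j):j\in A_L\}$ is constant. For each fixed pair, $X_j\to Y_{(j,r_j)}$ almost surely and $m_j\to k_j$. Lemma 6.1 applies to the limit, with a constant that does not depend on $L$. ∎

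**Proof of Theorem 2.1.** (a) The $n!$ labelled rank configurations with pattern $r$ have equal mass. So if $|f|\le1$ and $f$ depends only on the ranks of $n$ labelled points, then $|\int f\,dC^{\otimes n}|\le\|P_n\|$. Taking for $f$ the sign of $P_{n-1}$ at the pattern of the first $n-1$ points gives monotonicity. The upper bound is immediate.

For the lower bound, let $\phi:[0,1]^2\to[-1,1]$ be continuous, and fix $m$. Let $F_m$ be the empirical distribution function of $u_1,\dots,u_m$, and $F'_m$ that of $v_{m+1},\dots,v_{2m}$. With $2m+2l\in\{n-1,n\}$, take
$$f:=\prod_{k=2m+1}^{2m+2l}\phi\big(F_m(u_k),F'_m(v_k)\big).$$
After the unused coordinates are integrated out, $F_m$ and $F_m'$ come from true independent uniform samples. By Jensen's inequality,
$$\|P_n\|\ge\mathbf E\Big(\int\phi(F_m(u),F_m'(v))\,dC\Big)^{2l}\ge\Big(\mathbf E\int\phi(F_m(u),F_m'(v))\,dC\Big)^{2l}.$$
Let $n\to\infty$ and then $m\to\infty$. This gives $\liminf\|P_n\|^{1/n}\ge|\int\phi\,dC|$, and it remains to take the supremum over $\phi$.

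(b) Take $m=\lfloor(n-1)/2\rfloor$. The rank event $\{mF_m(u_n)=k,\ mF_m'(v_n)=l\}$ has mass $(m+1)^{-2}\mathbf Ec(U,V)$. Here $U\sim\mathrm{Beta}(k+1,m-k+1)$ and $V\sim\mathrm{Beta}(l+1,m-l+1)$ are independent.

Given $(u,v)$, choose $k,l$ so that the two means are within $1/(m+2)$ of $u$ and $v$. Both variances are at most $1/(4m+12)$. Taylor's formula at the mean gives
$$0\le\mathbf Ec(U,V)\le c(u,v)+\frac{9K_1}{4(m+2)}\le c(u,v)+\frac{5K_1}n.\qquad∎$$

**Proof of Theorem 3.1.** It suffices to consider arbitrary sequences $(n,b,r)$ with $\kappa\to\kappa_0\in[0,2]$. We pass to subsequences freely.

*Step 1: patterns with $r_1\ne1$.* If $\kappa_0\le1$, then (6.3) and Lemma 6.3(a) show that $P_{n,b}(r)>0$ eventually. From now on, $r_1=1$.

*Step 2: integration by parts.* Write $\xi^{(1)}$ for the product of the $\xi_j$ over $j\ne1$, and $\xi^{(1,i)}$ for the product over $j\ne1,i$. By (6.3), $P_{n,b}(r)$ has the sign of
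$$Z:=\mathbf E[(1-\kappa/X_1)H\xi^{(1)}].$$
The variable $X_1=E_1+E_1'$ has density $xe^{-x}$ and is independent of the differences $X_i-X_1$. Fix these differences, and regard $H\xi^{(1)}$ as a function $\Psi(x)$ of $x=X_1$. By (C.2), for large $n$ it is $O(x^{-1/2})$ at zero and $O(e^{x/2})$ at infinity. Hence
$$\int_0^\infty(x-1)e^{-x}\Psi(x)\,dx=\int_0^\infty xe^{-x}\Psi'(x)\,dx.$$
Consequently,
$$Z=(1-\kappa)\,\mathbf E[H\xi^{(1)}]+\frac\kappa n\sum_{i=1}^n\Delta_i, \tag{6.5}$$
where $\Delta_1:=\mathbf E[H\xi^{(1)}g'(W_1)]$ and, for $i\ge2$,
$$\Delta_i:=e^{\kappa/m_i}\,\mathbf E\Big[H\xi^{(1,i)}\Big\{g'(W_i)\Big(1-\frac b{W_i}\Big)+\frac b{W_i^2}\Big\}\Big].$$
We have $|g'(W_1)|\le K(X_1+X_1^{-1})$, and the expression in braces is bounded by $Kb\rho(W_i)$. So Lemma 6.2 justifies Fubini's theorem and shows that $\Delta_1=O(1)$. Let $k_*:=\min_{i\ge2}k_i$.

*Step 3: $k_*$ is constant and $\kappa_0\le1$.* By (C.2),
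$$|g'(w)|(1+b/w)\le Kb\{\sqrt n+\rho(w)/\sqrt n\}.$$
Also $\sum_i\rho(w_i)\le Kn^2$ by (6.4). Lemma 6.2 therefore gives
$$\frac1n\sum_{i=1}^n\Delta_i=\kappa\sum_{i\ge2}e^{\kappa/m_i}\,\mathbf E[HX_i^{-2}\xi^{(1,i)}]+O(n^{-1/2}).$$
The terms with $k_i>L$ contribute $O(1/L)$, by Lemma 6.2(d). Lemma 6.3(b) applies to the finitely many others. Letting $L\to\infty$, and using Lemma 6.3(a) for the first term of (6.5), we find
$$\liminf Z\ge\eta(1-\kappa_0)+\eta\kappa_0^2k_*^{-2}>0 .$$

*Step 4: $k_*\to\infty$.* By Lemma 6.2, $\mathbf E[H\xi^{(1)}]\to1$. If $\kappa_0=1$, then (C.3) also gives $\Delta_1\to\beta$. We claim that, uniformly in $i\ge2$,
$$\Delta_i=b\{\sigma(w_i)+o(\rho(w_i))\}. \tag{6.6}$$
By (C.2), $|\sigma(w)-w^{-2}|\le K(w+1/w)$. So $\sigma/\rho$ extends continuously to $[0,\infty]$, with value $1$ at zero and $0$ at infinity.

Take any sequence of indices $i\ge2$ with $w_i\to w\in[0,\infty]$. In probability, $W_i/w_i\to1$, $b/W_i\to0$ and $H\xi^{(1,i)}\to1$. The integrand of $\Delta_i/(b\rho(w_i))$ thus tends in probability to $(\sigma/\rho)(w)$. Here we use (C.3) if $0<w<\infty$, and (C.2) otherwise. The integrand is uniformly integrable by Lemma 6.2(b),(d). This proves (6.6).

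Put $\Sigma_n:=n^{-1}\sum_{i\ge2}\sigma(w_i)$. We have
$$\sigma(w)\ge\tfrac12w^{-2}-K(1+w). \tag{6.7}$$
With (6.4), this shows that $\Sigma_n$ is bounded below and that $n^{-1}\sum_{i\ge2}\rho(w_i)\le2\Sigma_n+K$. Hence
$$\sum_{i\ge2}\Delta_i=\kappa(1+o(1))\Sigma_n+o(1).$$
If $\kappa_0<1$, then (6.5) gives $Z>0$ eventually. If $\kappa_0>1$ and $\Sigma_n$ is bounded, it gives $Z<0$ eventually. If $\kappa_0=1$, it gives
$$nZ=(1+o(1))\,n(1-\kappa)+\beta+(1+o(1))\Sigma_n+o(1). \tag{6.8}$$

*Step 5: minimizing $\Sigma_n$.* Along a subsequence, the empirical law of the pairs $(\mathbf E\Gamma_{n,i}/n,\ \mathbf E\Gamma'_{n,r_i}/n)$ converges to the law of a pair $(S,S')$ with standard exponential margins. By (6.4), (6.7) and Fatou's lemma, $\liminf\Sigma_n\ge\mathbf E\sigma(S+S')$.

We now use the classical extremal property of the countermonotone coupling (see Tchen, 1980). Let $F$ be the distribution function of $(S,S')$, and let $F^*\le F$ be the lower Fréchet bound. Under $F^*$, the mean of $\sigma(S+S')$ is $J$. Up to an affine function,
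$$\sigma(w)=\int_{(0,1]}(z-w)_+\,d\sigma'(z)+\int_{(1,\infty)}(w-z)_+\,d\sigma'(z).$$
Since $\mathbf E(z-S-S')_+=\int_0^zF(s,z-s)\,ds$ and $\mathbf E(S+S')=2$, we get
$$\mathbf E\sigma(S+S')-J=\int_0^\infty\!\!\int_0^z(F-F^*)(s,z-s)\,ds\,d\sigma'(z)\ge0 .$$
The measure $d\sigma'$ has full support and $F-F^*$ is continuous, so equality forces $F=F^*$. For $r=r^*$, the limit is $F^*$ and $w_i\ge1$ for $i\ge2$. Since $|\sigma(w)|\le Kw$ on $[1,\infty)$, (6.4) then gives $\Sigma_n\to J$.

*Step 6: conclusion.* Steps 1, 3 and 4 show that $\kappa_0\le1$ and $P_{n,b}(r)\le0$ force $r_1=1$, $k_*\to\infty$ and $\kappa_0=1$.

In the range of (a), $n(1-\kappa)\ge\delta-\Lambda$. Then (6.8) and Step 5 give $\liminf nZ\ge\delta$, so there is no sequence of counterexamples. In the range of (b), with $r=r^*$, either $\kappa_0>1$ and $Z<0$ eventually, or (6.8) gives $\limsup nZ\le-\delta$. In (c), (6.8) gives $\limsup\Sigma_n\le J$. Every limit $F$ in Step 5 then equals $F^*$, which means that $n^{-2}\sum_i|i+r_i-n|\to0$. ∎

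**Proof of Theorem 3.2.** By (C.1)–(C.2), $e^{g(w)}\to1$ and $e^{g(bx)}\to1$ for fixed $w,x>0$. For small $b$, we also have $e^{g(w)}\le K(b/w)^{1/2}$ when $w\le b$, and $e^{g(w)}\le Ke^{w/2}$ when $w\ge b$. Dominated convergence gives, for fixed $0\le x_1<x_2$,
$$|C|\{bx_1<s+t<bx_2\}=b^2\Big(\int_{x_1}^{x_2}|x-1|\,dx+o(1)\Big). \tag{6.9}$$
Similarly $-\psi_b'(bx)=\int_{bx}^\infty\psi_b''\to1$, with the bound $K(1+x^{-1/2})$. Hence
$$C\{s\le bx\}=1-\psi_b(bx)=bx+o(b). \tag{6.10}$$
By (6.9), the negative mass of $C$ is $(\frac12+o(1))b^2$. So $\|C\|^n\to e^{h^2}$, which settles the case $h=0$.

Let $0<h<\infty$, and draw $n$ independent points from the probability $\widetilde C:=|C|/\|C\|$. Let $N$ be the number of points with $s+t<b$, and put $N':=\#\{i:i+r_i<nb\}$. Since $N'$ depends only on the pattern,
$$\|C\|^n\ge\|P_{n,b}\|\ge\sum_r(-1)^{N'(r)}P_{n,b}(r)=\|C\|^n\,\widetilde{\mathbf E}(-1)^{N+N'} .$$
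It suffices to show that $N=N'$ with probability tending to one.

The measure $\widetilde C$ is within $O(b^2)$ of $C$, so (6.10) holds for both of its margins. Fix $\delta<1/2$. Since $nb\to\infty$, Chebyshev's inequality and monotonicity show that, with probability tending to one, both marginal empirical distribution functions satisfy
$$\sup_{0\le x\le3}|\widehat F(bx)/b-x|<\delta.$$
On this event, a point counted by only one of $N$ and $N'$ must satisfy $|s+t-b|<2\delta b$. By (6.9), the expected number of such points tends to $4\delta^2h^2$. Let $\delta\to0$.

If $h=\infty$, monotonicity in $n$ allows comparison with the sample size $\lfloor(h'/b)^2\rfloor$, for any finite $h'$. ∎

**Proof of Theorem 4.1.** For $\theta\ge1$ the densities are positive. Let $\theta<1$, and put $\alpha:=1/\theta$ and $a:=\alpha-1$.

*The Gumbel family.* Here
$$\psi''(w)=\alpha^2w^{2a}e^{-w^\alpha}\{1-(b/w)^\alpha\},\qquad b=(1-\theta)^\theta.$$
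As $\theta\to1$, we have $a/b\to1$ and $g(b)=3\log\alpha+2a\log b+b-b^\alpha\to0$. Let $\nu(z):=z/(e^z-1)$, so that $-1<\nu'<0$ and $\nu'(\infty)=0$. Differentiation gives
$$g'(w)=\frac{2a}w+1-\alpha w^a+\frac1w\int_1^\alpha\nu'\Big(y\log\frac wb\Big)dy .$$
For $a\le1$, we have $-a(1+2w)\le1-\alpha w^a\le a/w$. Hence (C.1)–(C.3) hold, with
$$\zeta(x)=\frac{2+\nu'(\log x)}x,\qquad\sigma(w)=\frac2w+\frac1{w^2}-1-\log w .$$
Integration by parts gives
$$\beta=2+\int_0^\infty(x-1)e^{-x}\nu(\log x)\,dx=2+\int_0^\infty e^{-x}\log x\,dx=2-\gamma.$$
So $\Lambda=\Lambda_G$. At $b=n^{-1}+\Lambda n^{-2}$, we find $1-\theta=b^{1+a}=n^{-1}+(\Lambda_G-\log n)n^{-2}+o(n^{-2})$.

*The Joe family.* Here
$$\psi''(w)=\alpha e^{-w}(1-e^{-w})^{a-1}(1-\alpha e^{-w}),\qquad b=\log\alpha.$$
Let $\ell(z):=\log\int_0^1e^{-zu}du$, so that $0\le\ell''\le1$. Then
$$g(w)=\log\alpha+a\log(1-e^{-w})+\ell(w-b)-\ell(w),\qquad g'(w)=\frac a{e^w-1}-\int_0^b\ell''(w-y)\,dy .$$
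Hence (C.1)–(C.3) hold, with $\zeta(x)=1/x$ and $\sigma(w)=(1-e^{-w})^{-2}-1$. Thus $\beta=1$ and
$$\Lambda=\int_0^1\frac{du}{(1-u+u^2)^2}=\frac23+\frac{4\pi}{9\sqrt3}.$$
At $b=n^{-1}+\Lambda n^{-2}$, we find $\theta=e^{-b}=\theta_n+o(n^{-2})$.

In both families $db/d\theta\to-1$ as $\theta\to1$. Theorem 3.2 therefore gives (b). Theorem 3.1 gives (a) for $\theta$ down to the value near $1$ at which $b=2/n$.

*Smaller values of $\theta$.* Integration by parts gives
$$P_n\{r_1=1\}=n\int_0^\infty w\psi''\psi^{n-1}dw=1-n(n-1)\int_0^\infty w(\psi')^2\psi^{n-2}dw .$$
For the Gumbel family this equals $1-(n-1)/(n\theta)$. It is negative for all $\theta<1-1/n$, which covers the remaining range.

For the Joe family, let $R\sim\mathrm{Beta}(2,n-1)$ and $Y:=R^\theta$. Then
$$1-P_n\{r_1=1\}=\alpha\,\mathbf E\frac{-(1-Y)\log(1-Y)}Y=\mathbf E\Big[(-\log R)\,\frac{-\log(1-Y)/Y}{-\log Y/(1-Y)}\Big].$$
The last ratio increases with $Y$, so $P_n\{r_1=1\}$ increases with $\theta$. It remains to check its sign at $b=2/n$. There, $\mathbf EY\le(2/(n+1))^\theta=(2+o(1))/n$ and $\mathbf EY^2=O(n^{-2})$. Since $-\log(1-y)/y\ge1+y/2$,
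$$1-P_n\{r_1=1\}\ge\alpha\big(1-\tfrac12\mathbf EY-\tfrac12\mathbf EY^2\big)\ge\Big(1+\frac2n\Big)\Big(1-\frac{1+o(1)}n\Big)>1$$
for large $n$. ∎

## References

Bouzebda, S. and Keziou, A. (2008). A new test procedure of independence in copula models via $\chi^2$-divergence. arXiv:0803.1572.

Dombry, C., Ribatet, M., and Stoev, S. (2018). Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.*, **113**, 1565–1582.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

Feng, Z. and McCulloch, C. E. (1992). Statistical inference using maximum likelihood estimation and the generalized likelihood ratio when the true parameter is on the boundary of the parameter space. *Statist. Probab. Lett.*, **13**, 325–332.

Ghoudi, K., Khoudraji, A., and Rivest, L.-P. (1998). Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles. *Canad. J. Statist.*, **26**, 187–197.

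Guillotte, S., Perron, F., and Segers, J. (2018). Bayesian inference for bivariate ranks. arXiv:1802.03300.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, **56**, 13–20.

Hoeffding, W. (1951). "Optimum" nonparametric tests. In *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 83–92.

Hoff, P. D., Niu, X., and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli*, **20**, 604–622.

Hoppen, C., Kohayakawa, Y., Moreira, C. G., Ráth, B., and Sampaio, R. M. (2013). Limits of permutation sequences. *J. Combin. Theory Ser. B*, **103**, 93–113.

Joe, H. (1997). *Multivariate Models and Dependence Concepts*. Chapman & Hall, London.

Kerns, G. J. and Székely, G. J. (2006). De Finetti's theorem for abstract finite exchangeable sequences. *J. Theoret. Probab.*, **19**, 589–608.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.*, **37**, 3059–3097.

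Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, **4**, 191–231.

Stopar, N. (2024). Bivariate measure-inducing quasi-copulas. arXiv:2404.04560.

Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. *Biometrika*, **75**, 397–415.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.*, **8**, 814–827.
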